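# Certifying multiclass calibration with reliability diagrams of logarithmic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration of a classifier with many classes can be inspected by merging the classes into a few groups and drawing a reliability diagram for the merged problem. Perfect diagrams of this kind are known not to imply calibration. In this work, we determine how much miscalibration they can conceal. If a classifier on $m$ classes is calibrated on every partition into $k$ groups, then a post-processing that uses no labels makes it exactly calibrated while moving its predictions by $O(\log(em/k)/k)$ in expected total variation. This rate is optimal for all $k\le m/6$, up to truncation at a constant. For $k=o(\log m)$ the distance to calibration can approach $3/4$, which is the worst value possible for a classifier that merely gets the class frequencies right. Diagrams of dimension proportional to $\log m$ are therefore both necessary and sufficient. We also give a bound that does not involve the number of classes, and we determine how accurate the diagrams have to be.

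## 1 Introduction

A probabilistic classifier is calibrated if the label, given the predicted probability vector, is distributed according to that vector. With $m$ classes this is a statement about a function on an $(m-1)$-dimensional simplex, which can rarely be inspected directly. Vaicenavicius et al. (2019) therefore proposed to view a classifier through *calibration lenses*, which induce problems with few outcomes, and to draw multidimensional reliability diagrams for those. Their basic lens merges the classes into groups. Their aim was to decide whether the whole prediction can be trusted, yet they also showed that a model can look perfect through such lenses without being calibrated. This leaves open what the diagrams say about the original model.

Consider a diagnostic model for a thousand diseases that is shared by the departments of a hospital. Each department merges the diseases into the few categories on which it acts, and audits the merged predictions. Suppose that every conceivable audit with at most $k$ categories comes out perfectly. Must the model then be close to a single calibrated model? Or can it be badly wrong in a way that no department will ever see? Since each audit discards almost all dimensions of the prediction, one might expect a guarantee to require $k$ comparable to $m$.

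In this paper, we show that the answer changes when $k$ is of order $\log m$. Let $D(m,k)$ be the largest distance to calibration among classifiers that pass all these audits. We prove that

$$D(m,k)\asymp\min\Big\{1,\frac{\log(m/k)}{k}\Big\}\qquad (k\ge2,\ m\ge 6k),$$

and that, as $m\to\infty$,

$$D(m,k)\to 0\ \text{ if }\ k/\log m\to\infty,\qquad D(m,k)\to 3/4\ \text{ if }\ k/\log m\to0 .$$

The logarithm counts the orders of magnitude that predicted probabilities can occupy. For an individual classifier it can be replaced by one plus the standard deviation of the log-loss. Our results concern the dimension of the diagrams, not their number, which is exponential in $m$.

## 2 Problem formulation

Let $(X,Y)$ be a random pair with $Y\in[m]:=\{1,\dots,m\}$, let $g$ be a classifier with values in the simplex $\Delta_{m-1}$, and write $\mu:=g(X)$. We denote the unit vectors by $e_y$ and set $\mathrm{TV}(x,x'):=\frac12\|x-x'\|_1$. A random probability vector $V$ is *calibrated* if $\mathbb E[e_Y\mid V]=V$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

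For a partition $\pi$ of the coordinates of a vector $x$, let $\pi x$ be the vector of sums over the groups. The largest expected miscalibration visible with $k$ groups is

$$\eta_k(g):=\max_{\pi:\ \text{at most }k\text{ groups}}\ \mathbb E\,\mathrm{TV}\big(\mathbb E[\pi e_Y\mid\pi\mu],\ \pi\mu\big).$$

We call $g$ *$k$-group calibrated* if $\eta_k(g)=0$, that is, if all reliability diagrams of dimension at most $k-1$ obtained by merging classes are perfect. The case $k=m$ is calibration itself.

Following Błasiok et al. (2023), the (lower) *distance to calibration* is

$$\operatorname{dist}(g):=\inf\ \mathbb E\,\mathrm{TV}(\mu,V),$$

where the infimum runs over all couplings of $(\mu,Y)$ with a calibrated $V$. Our object of study is

$$D(m,k):=\sup\{\operatorname{dist}(g): g\text{ is }k\text{-group calibrated}\},$$

the supremum being over all classifiers and data distributions with $m$ classes. The next example explains why a distance is the right form of conclusion.

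**Example 1 (No exact implication)**
Let $m\ge3$, let $x\in\Delta_{m-1}$ have distinct positive entries, and let $h\neq0$ satisfy $\sum_y h_y=0$ and $\|h\|_\infty\le\min_y x_y$. Predict a uniformly random permutation $\sigma x$ and draw the label from $\sigma x+\operatorname{sgn}(\sigma)h$. A partition into fewer than $m$ groups merges two classes. Exchanging these preserves the group sums and flips the sign, so the classifier is $(m-1)$-group calibrated. However, $\eta_m(g)=\frac12\|h\|_1$. For nearly uniform $x$ this can exceed $1/4$, although $\operatorname{dist}(g)$ is arbitrarily small. Example 1 of Vaicenavicius et al. (2019) is the case $x=(0.1,0.3,0.6)$, $h=(0.1,-0.1,0)$.

**Structure of the paper** Section 3 states the results for perfect diagrams and explains the ideas behind them. Section 4 treats imperfect diagrams and finite samples. The remaining proofs are in Appendix A.

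### 2.1 Related work

**Partial notions of calibration** Class-wise calibration (Zadrozny and Elkan 2002), confidence calibration (Guo et al. 2017) and decision calibration (Zhao et al. 2021) all relax the full condition. Resin, Yang, and Gneiting (2026) chart exact implications and counterexamples among many such relaxations. Closest to our question are Gopalan, Hu, and Rothblum (2024). They audit calibration on all subsets of the classes, and they contrast closeness to a calibrated predictor on each subset with closeness to one calibrated predictor overall. Using random labels on a well-separated set of predictions, they prove that distinguishing distance zero from constant distance takes $e^{\Omega(m)}$ samples. This does not settle what exact calibration on groups implies. We know of no earlier bound on $D(m,k)$ that vanishes for polylogarithmic $k$, and of no earlier lower bound that stays positive as $k$ grows.

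**Measures with common projections** All one-dimensional projections determine a law (Cramér and Wold 1936). Finitely many do not, and the remaining ambiguity has been quantified in fixed dimension (Logan 1975; Khalfin and Klebanov 1994). Here the dimension grows and only sums over groups are available. The antisymmetry in Example 1 reflects the Kleitman–Lovász description of the polynomials that vanish on points with few distinct coordinates (Lovász 1994).

**Borrowed tools** Randomized rounding as a route from weak to exact calibration is due to Kakade and Foster (2008), and polynomial test functions appear in Gopalan et al. (2022). Distributions that agree on all small sets of coordinates are familiar from secret sharing (Bogdanov et al. 2016). We also use Jackson kernels, the Gilbert–Varshamov argument and Tverberg's theorem.

## 3 Theoretical results

### 3.1 What the diagrams certify

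**Theorem 1 (Repair without labels).** *Let $2\le k\le m$ and let $g$ be $k$-group calibrated. Let $\varsigma$ be the standard deviation of the log-loss $-\log\mu_Y$. There is a randomized post-processing $\mu\mapsto V$, determined by the law of $\mu$ alone, such that $V$ is calibrated and*

$$\mathbb E\,\mathrm{TV}(\mu,V)\le\frac Ck\min\Big\{\log\frac{em}{k},\ 1+\varsigma\Big\}.$$

The proof starts from a simple observation. If $a\in\mathbb R^m$ has few distinct entries, then $e^{-\langle a,\mu\rangle}$ depends only on a few group sums, although it involves every coordinate. We pass each coordinate of $\mu$ independently through a noisy channel whose transition probabilities are combinations of about $k/2$ exponentials. The residual $e_Y-\mu$ then has mean zero given the *entire* noisy vector. Such a channel can have relative accuracy $\epsilon$ at a cost of about $1/\epsilon$ exponentials for each order of magnitude.

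### 3.2 What the diagrams miss

**Theorem 2 (Sharp rate).** *For all $k\ge2$ and $m\ge6k$,*

$$c\min\Big\{1,\frac{\log(m/k)}k\Big\}\le D(m,k)\le C\min\Big\{1,\frac{\log(m/k)}k\Big\}.$$

*The lower bound is attained by classifiers that are also calibrated through the lens of the $j$ largest predictions, for every $j\le k$.*

The latter lens records the rank of the label if it is among the $j$ classes predicted most likely. It is the other partial lens proposed by Vaicenavicius et al. (2019). Note that the upper bound uses only a post-processing, whereas the lower bound holds against all calibrated $V$, including those that depend on the label.

Below the threshold, perfect diagrams give asymptotically no better guarantee than correct class frequencies.

**Theorem 3 (Below the threshold).**
*(i) Every classifier with $\mathbb E e_Y=\mathbb E\mu$ has $\operatorname{dist}(g)\le3/4$. In particular, $D(m,k)\le3/4$ for $k\ge2$.*
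*(ii) For every $\epsilon>0$ there is $c_\epsilon>0$ such that $D(m,k)\ge3/4-\epsilon$ whenever $2\le k\le c_\epsilon\log m$.*

For the lower bounds we hide a secret in the prediction and let the label depend on it. The secret is shared among many types of classes, and each type encodes its share in a separate frequency band. In Fourier terms, a partition into $k$ groups probes only $k$ frequencies at a time, so it misses most shares.

The difficulty is that probabilities are nonnegative, and the Fourier transform of a nonzero measure on a half-line cannot vanish on an interval. The bands therefore leak. A determinantal identity (Lemma 5) removes the leakage exactly, at an exponentially small cost.

## 4 Empirical calibration evaluation

### 4.1 Imperfect diagrams

For a set $\mathcal A\subset[0,\infty)$ with at most $k-1$ elements, define

$$\tau_{\mathcal A}(g):=\max_{y\in[m],\ a\in\mathcal A^m}\Big|\mathbb E\big[(\mathbb 1\{Y=y\}-\mu_y)\,e^{-\langle a,\mu\rangle}\big]\Big|.\tag{1}$$

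Each of these expectations is visible through one partition into at most $k$ groups, namely $\{y\}$ and the level sets of $a$ on the other classes. Hence $\tau_{\mathcal A}(g)\le\eta_k(g)$.

**Theorem 4 (Stability).** *Let $m\ge2$, $0<\epsilon\le1/2$ and $H\ge1$. In each case below there is a set $\mathcal A$ with at most $k-1$ elements, not depending on $g$, such that*

$$\operatorname{dist}(g)\le\epsilon+M\tau_{\mathcal A}(g)\le\epsilon+M\eta_k(g).$$

*(i) If $k\ge C\epsilon^{-1}\log(m/\epsilon)$, this holds for all $g$ with $M=e^{Cm/\epsilon}$.*
*(ii) If $k\ge CH/\epsilon^2$, it holds for all $g$ whose predictions have mean entropy at most $H$, with $M=m^{\exp(CH/\epsilon)}$.*

Thus predictions of bounded entropy require only a bounded number of groups and inverse polynomial accuracy. In general, the exponential dependence on $m$ cannot be avoided. The proof adapts the random labelling of Gopalan, Hu, and Rothblum (2024).

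**Proposition 1 (Exponential accuracy is needed).** *For all large $m$ and $2\le k\le\sqrt m$ there is a classifier with $\eta_k(g)\le e^{-cm}$ and $\operatorname{dist}(g)\ge1/480$.*

### 4.2 Interpreting tests based on lenses

**Above the threshold** Given $n$ independent observations, replace the expectations in (1) by averages, and reject if the maximum exceeds $t:=\sqrt{2\log(2mk^m/\alpha)/n}$. By Hoeffding's inequality and a union bound, all averages are within $t$ of their means with probability at least $1-\alpha$. So the test has level $\alpha$. In either case of Theorem 4, it has power at least $1-\alpha$ against $\operatorname{dist}(g)\ge2\epsilon$ once

$$n>8M^2\epsilon^{-2}\log(2mk^m/\alpha).$$

For fixed small $\epsilon$, case (i) gives $e^{O(m)}$ samples, which matches the $e^{\Omega(m)}$ lower bound for arbitrary tests. Restricting to $O(\log m)$ groups thus changes the sample size at most polynomially. In case (ii) the sample size is polynomial in $m$.

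**Below the threshold** Seen through any one partition into $k$ groups, the classifiers of Theorem 3(ii) generate data with exactly the same law as a calibrated classifier. No test applied to such a lens has power above its level, whatever the sample size.

## 5 Conclusion

Reliability diagrams of merged classes control the calibration of the whole classifier once their dimension is large compared with $\log m$, and they can fail completely when it is small compared with $\log m$. We have not optimized constants, and those in the lower bounds are very small. It remains open whether $D(m,k)$ converges when $k/\log m$ tends to a positive constant, and what its order is when $k$ is close to $m$.

## A Proofs

### A.1 Upper bounds

Suppose $g$ is $k$-group calibrated and $f(\mu)$ is a bounded function of $\pi\mu$, where $\pi$ has at most $k-1$ groups. Splitting off $\{y\}$ as a further group shows that

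$$\mathbb E[(\mathbb 1\{Y=y\}-\mu_y)f(\mu)]=0\qquad\text{for all }y.\tag{2}$$

**Lemma 1 (One scale).** *For $a>0$ and an integer $n\ge1$ there are probability densities $K(\theta\mid x)$ on $[-\pi,\pi]$, indexed by $x\ge0$, and a bounded decoder $\hat x(\theta)$ with the following properties. For each $\theta$, $K(\theta\mid x)$ is a polynomial in $e^{-ax}$ of degree at most $n$ whose coefficients have absolute sum at most $3^n$. If $\Theta\sim K(\cdot\mid x)$, then $\mathbb E|\hat x(\Theta)-x|\le Ce^{ax}/(an)$.*

*Proof.* The Jackson kernel is a probability density $\sum_{l\le n}c_l\cos l\theta$ on $[-\pi,\pi]$ with second moment at most $C/n^2$ (DeVore and Lorentz 1993, Chapter 7, §2). Necessarily $|c_l|\le1/\pi$.

Put $u=e^{-ax}$. Let $\Theta$ be $\pm\arccos u$, with a fair sign, plus noise drawn from this density, modulo $2\pi$. Its density is $\sum_lc_l\cos(l\theta)T_l(u)$. The coefficients of the Chebyshev polynomial $T_l$ have absolute sum at most $3^l$, which gives the first claim.

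Set $v=\max\{\cos\Theta,1/n\}$ and $\hat x=-a^{-1}\log v$. Then $\mathbb E|v-u|^2\le C/n^2$, and

$$|\log v-\log u|\le\frac{|v-u|}{\min\{u,v\}}\le\frac{|v-u|\,(1+n|v-u|)}u .$$

Taking expectations gives the second claim. $\square$

To combine scales, let $G(t)=(1-e^{-4t})^2$ and define, for $x\in[0,1]$,

$$\chi_0(x)=G(x),\qquad\chi_j(x)=G(2^jx)-G(2^{j-1}x)\quad(j\ge1).$$

These functions are nonnegative and sum to one for $x>0$. Each $\chi_j$ is a polynomial of degree at most $8$ in $e^{-2^jx}$, with coefficients of absolute sum at most $8$. With $t=2^jx$ we have $\chi_j(x)\le16t^2$, and for $j\ge1$ also $\chi_j(x)\le2e^{-2t}$. Therefore

$$\chi_j(x)\le\chi_j(x)\,e^t/t\le C\min\{t,1/t\}.\tag{3}$$

*Proof of Theorem 1.* **The channel.** Let $n_0,n_1,\dots$ be nonnegative integers with $\sum_jn_j\le k/40$, to be chosen below. On input $x$, select each scale $j$ with $n_j\ge1$ with probability $\chi_j(x)$. If $j$ is selected, output $(j,\Theta)$ and decode as in Lemma 1 with $a=2^j$ and $n=n_j$. With the remaining probability output a blank, decoded as $0$. By Lemma 1 and (3),

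$$\mathbb E|\hat x-x|\le Cx\sum_j\frac{\min\{2^jx,(2^jx)^{-1}\}}{1+n_j}.\tag{4}$$

The expectation of any bounded function of the output is a linear combination of the functions $e^{-ax}$ with

$$a\in\mathcal A:=\{0\}\cup\{l2^j: n_j\ge1,\ 1\le l\le n_j+8\}.$$

Here $|\mathcal A|\le1+9\lfloor k/40\rfloor\le\lfloor k/2\rfloor$.

Apply the channel independently to every coordinate with $\mu_y\le2/k$, and report the other coordinates exactly. Call the result $Z=(Z_1,\dots,Z_m)$ and the decoded vector $\hat\mu$.

**Exact calibration.** For bounded measurable $\varphi_1,\dots,\varphi_m$,

$$\mathbb E\Big[\prod_i\varphi_i(Z_i)\,\Big|\,\mu,Y\Big]=\prod_i\big(u_i(\mu_i)+r_i(\mu_i)\big),$$

where $u_i$ is a combination of the above exponentials, and $r_i$ is bounded and vanishes on $[0,2/k]$. Expand the product. A term with at least $k/2$ factors $r_i$ vanishes on the simplex. Every other term is a linear combination of functions of the group sums of partitions with at most $(\lceil k/2\rceil-1)+|\mathcal A|\le k-1$ groups.

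By (2) and a monotone class argument, $\mathbb E[e_Y-\mu\mid Z]=0$. Hence $V:=\mathbb E[\mu\mid Z]=\mathbb E[e_Y\mid Z]$ is calibrated by the tower property. Jensen's inequality gives $\mathbb E\|V-\hat\mu\|_1\le\mathbb E\|\mu-\hat\mu\|_1$, so that $\mathbb E\,\mathrm{TV}(\mu,V)\le\mathbb E\|\mu-\hat\mu\|_1$.

**Choice of degrees.** For $i,j\ge0$ define

$$p_i=\mathbb E\sum_y\mu_y\mathbb 1\big\{2^{-i-1}<\mu_y\le\min\{2^{-i},2/k\}\big\},\qquad w_j=\sum_i2^{-|i-j|}p_i,\qquad S=\sum_j\sqrt{w_j}.$$

Then $S\le C\sum_i\sqrt{p_i}$, which is finite because $p_i\le m2^{-i}$. Take $n_j=\lfloor k\sqrt{w_j}/(40S)\rfloor$, or $n_j=0$ if $S=0$. By (4),

$$\mathbb E\|\mu-\hat\mu\|_1\le C\sum_j\frac{w_j}{1+n_j}\le\frac{CS^2}k\le\frac Ck\Big(\sum_i\sqrt{p_i}\Big)^2 .$$

We bound the last sum in two ways. First, $p_i=0$ unless $i>\log_2k-2$. Use the Cauchy–Schwarz inequality for $i\le\log_2m$ and $p_i\le m2^{-i}$ for larger $i$. This gives $(\sum_i\sqrt{p_i})^2\le C\log(em/k)$.

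Second, $g$ is class-wise calibrated, so $p_i\le\mathbb P[I=i]$ for $I=\lfloor-\log_2\mu_Y\rfloor$. With $b=1+\sqrt{\operatorname{Var}I}\le C(1+\varsigma)$,

$$\Big(\sum_i\sqrt{p_i}\Big)^2\le\mathbb E\big[b^2+(I-\mathbb EI)^2\big]\sum_i\frac1{b^2+(i-\mathbb EI)^2}\le Cb.\qquad\square$$

*Proof of Theorem 4.* Use a common degree $n$ on the scales $0,\dots,L$, where $L\ge1$, and send all coordinates through the channel. With $u=e^{-2^Lx}$, replace $\chi_L$ by $2u^2(1-u^2)$. The blank then has probability exactly $u^4$, and the new weight satisfies $\chi_L(x)e^t/t\le4$ for $t=2^Lx$. Hence

$$\mathbb E|\hat x-x|\le Cx/n+xe^{-2^Lx},\qquad|\mathcal A|\le1+9n(L+1).$$

Give an output of scale $j$ the cost $2^{-j}$, and the blank the cost zero. By (3) and the bound on the new $\chi_L$, the expected cost on input $x$ is at most $Cx$. So the event $E$ that the total cost of $Z$ is at most $n$ has probability at least $1-C/n$.

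Let $\kappa(z\mid x)$ denote the transition density of the channel. Expanding it into exponentials gives

$$\mathbb E\big[\mathbb 1_E\,\|\mathbb E[e_Y-\mu\mid Z]\|_1\big]=\sum_y\int_E\Big|\mathbb E\Big[(\mathbb 1\{Y=y\}-\mu_y)\prod_i\kappa(z_i\mid\mu_i)\Big]\Big|\,dz\le m\,\Gamma\,\tau_{\mathcal A}(g).$$

Here $\Gamma$ is the sum of $(16\pi3^n)^{\#\text{non-blanks}}$ over all assignments of a scale or a blank to each coordinate with total cost at most $n$. The calibrated vector $V=\mathbb E[e_Y\mid Z]$ now shows that

$$\operatorname{dist}(g)\le C/n+\mathbb E\sum_y\mu_ye^{-2^L\mu_y}+m\,\Gamma\,\tau_{\mathcal A}(g).$$

(i) Take $L=\lceil\log_2(mn)\rceil$. The middle term is at most $m2^{-L}\le1/n$. Weighting each assignment by $e^{m(n-\text{cost})}$ shows that there are at most

$$e^{mn}\Big(1+\sum_{j\le L}e^{-m2^{-j}}\Big)^m\le e^{mn}(C+\log_2n)^m$$

admissible ones. Thus $m\Gamma\le e^{Cmn}$.

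(ii) Take $L=\lceil3Hn\rceil$. By Markov's inequality, the coordinates below $e^{-Hn}$ carry expected mass at most $1/n$. On the others, $e^{-2^L\mu_y}\le1/n$. An admissible assignment has at most $n2^L$ non-blanks, so

$$m\Gamma\le m\big(1+16\pi3^n(L+1)m\big)^{n2^L}\le m^{\exp(CHn)}.$$

In both cases choose $n=\lceil C/\epsilon\rceil$. The hypothesis on $k$ then ensures $|\mathcal A|\le k-1$. $\square$

### A.2 Invisible measures

Fix $k$. Call a finite signed measure $\nu$ on $[0,\infty)^n$ *invisible* if its image $\pi\nu$ vanishes for every partition $\pi$ into at most $k$ groups. Equivalently, its transform $\hat\nu(s)=\int e^{-\langle s,x\rangle}d\nu(x)$ vanishes at every $s\in(i\mathbb R)^n$ with at most $k$ distinct coordinates.

Invisible measures form a linear space and have total mass zero. Their tensor products with arbitrary finite measures are invisible. Let $\|\nu\|$ be the total mass of $|\nu|$, and let $[\nu]$ be the distance in this norm from $\nu$ to the invisible measures. Then $[\cdot]$ is a seminorm, it is invariant under permutations of the coordinates, and

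$$[\nu]\le\|\nu\|,\qquad[\nu\otimes\nu']\le[\nu]\,[\nu'].\tag{5}$$

We pass to the simplex with $n+1$ classes by the maps

$$\Phi_B(x)=\Big(\frac{x}{\max\{B,\|x\|_1\}},\ \big(1-\|x\|_1/B\big)_+\Big),\qquad B>0 .$$

They preserve invisibility, because the group sums of any partition determine $\|x\|_1$. Let $\mathcal W(P,Q)$ be the supremum of $\int f\,d(P-Q)$ over all $f$ that are $1$-Lipschitz for $\|\cdot\|_1$. Any classifier can be padded with classes that are never predicted and never occur, and we do so without comment.

**Lemma 2 (From measures to classifiers).** *Let $P^+,P^-$ be laws on the simplex with $n$ classes. There is a classifier on $n+3k$ classes with*

$$\operatorname{dist}(g)\ge\mathcal W(P^+,P^-)/48,\qquad\eta_k(g)\le\max_\pi\|\pi(P^+-P^-)\|,$$

*where $\pi$ has at most $k$ groups. It is calibrated through the lens of the $j$ largest predictions for all $j\le k$.*

*Proof.* Add $k$ decoy classes and two sets $M^+,M^-$ of $k$ marker classes each. Draw a fair sign $\xi$ and then $U\sim P^\xi$. Predict $U/3$ on the original classes, $1/(3k)$ on each decoy and $1/(6k)$ on each marker. Draw the label from $\mu+\xi h/(6k)$, where $h=\mathbb 1_{M^+}-\mathbb 1_{M^-}$.

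The conditional mean of the residual is supported on the markers, which are never among the $k$ largest predictions. This proves the last claim. A partition that induces $\pi$ on the original classes sees miscalibration at most $\frac16\mathbb E|\mathbb E[\xi\mid\pi U]|=\frac1{12}\|\pi(P^+-P^-)\|$.

Let $f$ be $1$-Lipschitz on the simplex. After adding a constant, extend it to a $1$-Lipschitz function $\mathbb R^n\to[-1,1]$, and put $F(v)=f(3v_1,\dots,3v_n)$. If $V$ is calibrated, then, since $\langle h,\mu\rangle=0$,

$$\tfrac16\int f\,d(P^+-P^-)=\mathbb E[F(\mu)h_Y]=\mathbb E[(F(\mu)-F(V))h_Y]+\mathbb E[F(V)\langle h,V-\mu\rangle]\le8\,\mathbb E\,\mathrm{TV}(\mu,V).\quad\square$$

**Lemma 3 (A single scale).** *On the simplex with $2k+1$ classes there are laws $P^\pm$ with invisible difference and $\mathcal W(P^+,P^-)\ge1/(400k)$.*

*Proof.* Let $n=2k$ and $q=400k$. An $\ell_1$-ball of radius $n$ in $\mathbb Z^n$ has at most $2^n\binom{2n}n\le8^n$ points. So $\{0,\dots,q-1\}^n$ contains at least $(q^2/64)^k$ points at mutual distances above $n$.

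For invisibility it suffices to consider partitions into exactly $k$ groups. There are at most $k^{2k}/k!\le(ek)^k$ of these. By the inequality of arithmetic and geometric means, each takes at most $(2q)^k$ values on the grid. Invisibility thus amounts to at most $(2ekq)^k<(q^2/64)^k$ homogeneous linear equations, so the separated points support a nonzero invisible measure. Normalize its positive and negative parts and apply $\Phi_{qn}$. The two supports are then at distance at least $1/q$. $\square$

**Lemma 4 (Sharing a secret).** *Let $n\ge1$.*
*(i) There are two laws on $\{\pm1\}^n$ with equal marginals on every set of at most $n/10$ coordinates, whose supports are at Hamming distance above $n/10$.*
*(ii) Let $0<\rho<1$, and let $T,A\ge2$ be integers with $A^{\rho/2}\ge4T$. There are $T$ laws on $[A]^n$ with equal marginals on every set of at most $\rho n/2$ coordinates, such that words from different supports agree in fewer than $\rho n$ coordinates.*

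*Proof.* Let $v(r)=\sum_{j\le r}\binom nj(A-1)^j$. This is both the size of a Hamming ball of radius $r$ and the dimension of the span of the functions of at most $r$ coordinates.

Tverberg's theorem (1966) states that $(T-1)(d+1)+1$ or more points of $\mathbb R^d$ can be split into $T$ classes whose convex hulls have a common point. Choose a basis of the span that contains the constant function, and evaluate its other $v(r)-1$ elements at each word. It follows that any set of at least $Tv(r)$ words supports $T$ laws with disjoint supports and equal marginals on at most $r$ coordinates.

Greedy selection gives at least $A^n/v(r')$ words at mutual distances above $r'$. For (ii), take $r=\rho n/2$ and $r'=(1-\rho)n$, and use $v(r)\le2^nA^r$. For (i), take $A=T=2$ and $r=r'=n/10$. Only $v(r)+1$ words are needed in this case, and $v(n/10)\le2^{0.47n}$. $\square$

### A.3 Hiding a secret exactly

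For each *type* $\alpha\in[N]$, let $p_\alpha^+,p_\alpha^-$ be laws on $[0,\infty)$, and put $d_\alpha=p^+_\alpha-p_\alpha^-$. Call this family *$\delta$-separated*, where $0<\delta\le1$, if there are finite signed measures $f_1,\dots,f_N$ on $[0,\infty)$, called filters, such that

$$\sum_{\alpha}\big\|d_\beta*f_\alpha-\mathbb 1\{\alpha=\beta\}\,d_\beta\big\|\le\delta\qquad\text{for every }\beta.\tag{6}$$

**Lemma 5 (Removing the leakage).** *For a $\delta$-separated family and any set $u$ of $\ell$ distinct types,*

$$\Big[\bigotimes_{\beta\in u}d_\beta\Big]\le4^\ell\delta^{\ell-k}.$$

*Proof.* Let $\mathsf M(s)=(\hat f_\alpha(s_\beta))_{\alpha,\beta\in u}$. For $J\subseteq u$, let $\mathsf M_J(s)$ take its columns in $J$ from $\mathsf M(s)$ and its other columns from $\mathrm{Id}-\mathsf M(s)$. Multilinearity gives $\sum_J\det\mathsf M_J(s)=\det\mathrm{Id}=1$. Hence $\bigotimes_\beta d_\beta=\sum_J\nu_J$, where

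$$\hat\nu_J(s)=\det\mathsf M_J(s)\prod_{\beta\in u}\hat d_\beta(s_\beta).$$

Explicitly, $\nu_J=\sum_\sigma\operatorname{sgn}(\sigma)\bigotimes_\beta c_{\sigma(\beta)\beta}$, summed over the permutations of $u$. Here $c_{\alpha\beta}=d_\beta*f_\alpha$ for $\beta\in J$, and $c_{\alpha\beta}=\mathbb 1\{\alpha=\beta\}d_\beta-d_\beta*f_\alpha$ otherwise. By (6) and $\|d_\beta\|\le2$,

$$\|\nu_J\|\le\prod_\beta\sum_\alpha\|c_{\alpha\beta}\|\le3^{|J|}\delta^{\ell-|J|}.$$

If $|J|>k$ and $s$ has at most $k$ distinct coordinates, then two columns of $\mathsf M_J(s)$ coincide. So $\nu_J$ is invisible for $|J|>k$. The remaining terms have total norm at most $\delta^{\ell-k}\sum_J3^{|J|}=4^\ell\delta^{\ell-k}$. $\square$

Types whose coordinates are small must be repeated many times in order to carry mass. The next construction allows exponentially many repetitions.

**Construction.** Take *inner* laws $I^1,\dots,I^A$ on $\{\pm1\}^b$, *outer* laws $O^1,\dots,O^T$ on $[A]^N$, and multiplicities $n_1,\dots,n_N$. Coordinates are indexed by a type $\alpha\in[N]$, a cell $i\in[n_\alpha]$ and a position $r\in[b]$. Given a secret $s\in[T]$, define a law $P^s$ in three steps.

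1. Draw a word $\sigma\sim O^s$.
2. Draw the sign vectors $(\tau_{\alpha ir})_{r\le b}\sim I^{\sigma_\alpha}$, independently for all $(\alpha,i)$.
3. Draw the coordinates $x_{\alpha ir}\sim p_\alpha^{\tau_{\alpha ir}}$ independently.

Let $\mathcal T^s$ be the set of sign patterns $\tau$ that can occur under the secret $s$.

**Proposition 2 (Exact hiding).** *For $0<\gamma<1$, define $\delta(\gamma)$ by $(4\sqrt{\delta(\gamma)})^{\gamma^2}=1/17$. Suppose that*

- *the family $(p^\pm_\alpha)$ is $\delta(\gamma)$-separated;*
- *the inner laws have equal marginals on every set of at most $\gamma b$ coordinates, and the outer laws on every set of at most $\gamma N$ coordinates;*
- *$N\ge2k/\gamma^2$, $A\le2^b$ and $\max_\alpha n_\alpha\le2^b$.*

*Then there are laws $\tilde P^1,\dots,\tilde P^T$ on the orthant, with pairwise invisible differences, such that $\|\tilde P^s-P^s\|\le2T\,2^{-Nb}$ for all $s$.*

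*Proof.* We expand $P^s-P^1$ at the level of cells, of types and of words.

Let $q_\alpha^a$ be the law of one cell of type $\alpha$ given $\sigma_\alpha=a$. Substituting $p_\alpha^\tau=p_\alpha^-+\mathbb 1\{\tau=+1\}d_\alpha$ gives

$$q^a_\alpha-q^1_\alpha=\sum_{S\subseteq[b]}c_S\bigotimes_{r\in S}d_\alpha\otimes\bigotimes_{r\notin S}p_\alpha^-,\qquad c_S=(I^a-I^1)(\tau_r=+1\text{ for all }r\in S).$$

Here $|c_S|\le1$, and $c_S=0$ unless $|S|>\gamma b$.

Let $Q^a_\alpha=(q_\alpha^a)^{\otimes n_\alpha}$. Changing one cell at a time writes $Q_\alpha^a-Q_\alpha^1$ as a sum of at most $n_\alpha2^b\le4^b$ terms with coefficients in $[-1,1]$. Each term is the product of a probability measure and more than $\gamma b$ factors $d_\alpha$, all located in a single cell.

For $a\in[A]^N$, let $u(a)=\{\alpha:a_\alpha\neq1\}$. Substituting $Q_\alpha^{\sigma_\alpha}=Q^1_\alpha+\sum_{a'\ge2}\mathbb 1\{\sigma_\alpha=a'\}(Q_\alpha^{a'}-Q_\alpha^1)$ gives

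$$P^s-P^1=\sum_{a\in[A]^N}c_a\bigotimes_{\alpha\in u(a)}(Q_\alpha^{a_\alpha}-Q^1_\alpha)\otimes\bigotimes_{\alpha\notin u(a)}Q_\alpha^1,\qquad c_a=(O^s-O^1)(\sigma=a\text{ on }u(a)).$$

Again $|c_a|\le1$, and $c_a=0$ unless $|u(a)|>\gamma N$.

Altogether, $P^s-P^1$ is a sum of at most $A^N4^{bN}\le8^{Nb}$ terms with coefficients in $[-1,1]$. Each is the product of a probability measure and $\ell>\gamma^2Nb\ge2kb$ factors $d_\alpha$. Sort these factors by their position $r$. Factors with the same position have distinct types, since each type uses a single cell. Apply Lemma 5 at each of the $b$ positions and use (5). With $\delta=\delta(\gamma)$, the seminorm of the term is at most

$$4^\ell\delta^{\ell-kb}\le(4\sqrt\delta)^\ell\le17^{-Nb}.$$

Thus $[P^s-P^1]<2^{-Nb}$.

Choose signed measures $\nu_s$, with $\nu_1=0$ and $\|\nu_s\|\le2^{-Nb}$, such that $P^s-P^1-\nu_s$ is invisible. Each has total mass zero. With $\nu=\sum_s|\nu_s|$, the measures

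$$\tilde P^s=\frac{P^s-\nu_s+\nu}{1+\|\nu\|}$$

are probability measures with invisible differences, and $\|\tilde P^s-P^s\|\le2\|\nu\|$. $\square$

To build separated families, we identify a complex measure on $[0,\infty)$ with its transform. Products then correspond to convolutions, and the norm is submultiplicative. For $\lambda>0$ and $\omega\in\mathbb R$, the transform $R_{\lambda,\omega}(s)=\lambda/(\lambda+s-i\omega)$ of $\lambda e^{-\lambda x+i\omega x}dx$ has norm one. Direct calculation gives

$$(s-i\omega)R_{\lambda,\omega}=\lambda(1-R_{\lambda,\omega}),\qquad R_{\lambda,\omega}(1-R_{\lambda',\omega})=\tfrac\lambda{\lambda'}R_{\lambda',\omega}(1-R_{\lambda,\omega}),$$

$$R_{\lambda,\omega}R_{\lambda',\omega'}=\frac{\lambda'R_{\lambda,\omega}-\lambda R_{\lambda',\omega'}}{\lambda'-\lambda+i(\omega-\omega')}\quad(\omega\ne\omega').$$

Consequently,

$$\|(s-i\omega)R_{\lambda,\omega}\|\le2\lambda,\qquad\|R_{\lambda,\omega}(1-R_{\lambda',\omega})\|\le\frac{2\lambda}{\lambda'},\qquad\|R_{\lambda,\omega}R_{\lambda',\omega'}\|\le\frac{\lambda+\lambda'}{|\omega-\omega'|}.\tag{7}$$

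### A.4 The sharp rate

**Lemma 6 (Narrow bands).** *Let $\Lambda\ge400$ and $q\ge1$, and put $\omega=\Lambda^2q$ and $t_\alpha=e^{\alpha/q}$. There are laws $p^\pm$ on $[0,\infty)$ with means at most $33$, and a $10^4\omega$-Lipschitz function $h$, such that*

*(i) $\int|h-\tau|\,dp^\tau\le1/500$ for $\tau=\pm1$;*
*(ii) for every $N$, the laws $p_\alpha^\pm$ of $x/t_\alpha$, where $x\sim p^\pm$ and $\alpha\in[N]$, form a $(400/\Lambda)$-separated family.*

*Proof.* Let $\psi(x)=x^3e^{-x}/6$ and $\phi(x)=\frac2\omega\frac{d}{dx}[\psi(x)\sin\omega x]$, so that $\int\phi=0$. Since $\|\psi'\|\le1/2$, we have $\|\phi-2\psi\cos(\omega\,\cdot)\|\le1/\omega$. Also $\int2\psi\cos^2\omega x\,dx=1+\operatorname{Re}(1-2i\omega)^{-4}$. Hence $\|\phi\|\ge1/2$.

Let $p^\pm$ have the densities $2\phi_\pm/\|\phi\|$, where $\phi_\pm$ are the positive and negative parts of $\phi$. Their means are at most $4\int x|\phi|\le4(8+14/\omega)\le33$.

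(i) Let $h(x)$ be $10^4\cos\omega x$ clipped to $[-1,1]$. Comparing $\phi$ with $2\psi\cos(\omega\,\cdot)$ gives $\int(|\phi|-h\phi)\le2\cdot10^{-4}+2/\omega$. The two integrals in (i) add up to $2\int(|\phi|-h\phi)/\|\phi\|\le1/500$.

(ii) Put $F_{\lambda,w}=\frac{s}{iw}R_{\lambda,w}^4$. Then $\hat\phi=F_{1,\omega}+F_{1,-\omega}$, and therefore

$$\hat d_\beta=\frac2{\|\phi\|}\big(F_{t_\beta,\,t_\beta\omega}+F_{t_\beta,\,-t_\beta\omega}\big).$$

We use the real filters $\hat f_\alpha=F_{\Lambda t_\alpha,\,t_\alpha\omega}+F_{\Lambda t_\alpha,\,-t_\alpha\omega}$. Every $F_{\lambda,w}$ that occurs has $\lambda\le\kappa|w|$ with $\kappa=1/(\Lambda q)$. So (7) gives

$$\|sR_{\lambda,w}\|\le3|w|,\qquad\|F_{\lambda,w}\|\le3,\qquad\|F_{\lambda,w}-R_{\lambda,w}^4\|\le2\kappa.$$

Take two such transforms with $w\ne w'$ and $|w'|\le|w|$, and abbreviate $R=R_{\lambda,w}$ and $R'=R_{\lambda',w'}$. By (7),

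$$\|F_{\lambda,w}F_{\lambda',w'}\|=\frac{\|(sR')^2(RR')^2R^2\|}{|ww'|}\le36\kappa^2\frac{|ww'|}{(w-w')^2}.$$

For frequencies of types $\alpha\ne\beta$, the last fraction is at most $(2\sinh\frac{|\alpha-\beta|}{2q})^{-2}\le q^2/(\alpha-\beta)^2$. For $w'=-w$ it equals $1/4$. For equal frequencies, rescaling and conjugation reduce the estimate to

$$\|F_{1,\omega}(F_{\Lambda,\omega}-1)\|\le6\kappa+\|F_{1,\omega}(1-R^4_{\Lambda,\omega})\|\le6\kappa+12\|R_{1,\omega}(1-R_{\Lambda,\omega})\|\le30/\Lambda .$$

Since $2/\|\phi\|\le4$, the left-hand side of (6) is at most

$$4\Big(144\kappa^2q^2\frac{\pi^2}3+18\kappa^2+\frac{60}\Lambda\Big)\le\frac{400}\Lambda.\qquad\square$$

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, let

$$L=\min\Big\{k,\ \Big\lfloor\tfrac12\log\frac m{1204k}\Big\rfloor\Big\}.$$

If $L<1$, then $m/k$ is bounded by an absolute constant. Lemmas 2 and 3 give distance at least $c/k$ with $5k+1$ classes, as required. Assume therefore that $L\ge1$. Then $L\ge c\min\{k,\log(m/k)\}$, and it suffices to achieve distance $cL/k$.

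Set $\gamma=1/10$, $N=200k$, $q=N/L$, $b=3L$ and $\Lambda=400/\delta(\gamma)$. Use the family of Lemma 6 with multiplicities $n_\alpha=\lceil t_\alpha\rceil\le2e^L\le2^b$. Take both the inner and the outer laws from Lemma 4(i), so that $A=T=2$. Proposition 2 yields laws $\tilde P^1,\tilde P^2$. There are $n\le2bNe^L$ coordinates, so $n+1+3k\le1204ke^{2L}\le m$.

It remains to show that the two laws are far apart. Define

$$\|z\|_*=\frac1{Nb}\sum_\alpha\frac1{n_\alpha}\sum_{i,r}|z_{\alpha ir}|,\qquad\mathbf h(x)=\big(h(t_\alpha x_{\alpha ir})\big)_{\alpha,i,r}.$$

Two patterns from $\mathcal T^1$ and $\mathcal T^2$ come from words that differ in more than a tenth of the types. In every cell of such a type they differ in more than a tenth of the positions. So their $\|\cdot\|_*$-distance is at least $1/50$. By Lemma 6(i), $\mathbb E\|\mathbf h(x)-\tau\|_*\le1/500$ under either secret. Consequently the function

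$$f(x)=\min\Big\{\frac1{50},\ \min_{\tau\in\mathcal T^2}\|\mathbf h(x)-\tau\|_*\Big\}$$

satisfies $\int f\,d(P^1-P^2)\ge8/500$. Since $t_\alpha\le n_\alpha$, it is $10^4\omega/(Nb)$-Lipschitz for $\|\cdot\|_1$.

Under either secret, $\mathbb E\|x\|_1\le66Nb$. Let $B=660Nb$, and define $f'(w)=f(Bw_1,\dots,Bw_n)$ on the simplex. Then $f'$ is $C\omega$-Lipschitz, and $f'\circ\Phi_B=f$ outside an event of $P^s$-probability at most $1/10$. Hence $\int f'\circ\Phi_B\,d(P^1-P^2)\ge6/500$. This difference remains at least $1/100$ when $P^s$ is replaced by $\tilde P^s$.

The images of $\tilde P^1$ and $\tilde P^2$ under $\Phi_B$ thus have an invisible difference and are at $\mathcal W$-distance at least $c/\omega$. As $\Lambda$ is an absolute constant, this is at least $cL/k$. Lemma 2 completes the proof. $\square$

### A.5 Below the threshold

*Proof of Theorem 3.* (i) Let $(\mu',Y')$ be a copy of $(\mu,Y)$, put $V=(\mu'+e_{Y'})/2$, and toss a fair coin. On heads, set $(\mu,Y)=(\mu',Y')$. On tails, draw $Y$ from $\mu'$, and then draw $\mu$ from its conditional law given the label. Because $\mathbb E\mu=\mathbb Ee_Y$, the pair $(\mu,Y)$ has the correct law in both cases. Given $(\mu',Y')$, the label has law $V$, so $V$ is calibrated. The total variation distance is at most $1/2$ on heads and at most $1$ on tails.

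(ii) Fix an integer $T\ge2$. We construct a $k$-group calibrated classifier with at most $e^{C_Tk}$ classes and distance at least $3/4-8T^{-1/2}$, where $C_T$ depends only on $T$. This implies the claim.

**Parameters.** Let $\zeta=T^{-3}$, $\ell=\log(1/\zeta)$ and $\rho=\zeta/(2\ell)$. Choose integers $A,A'$ with $A^{\rho/2}\ge4T$ and $(A')^{\rho/2}\ge4A$. Put $\gamma=\rho/(2A')$, $\theta=\zeta/A'$ and $N=\lceil2k/\gamma^2\rceil$, and note that $N\ge\zeta^{-2}$.

For an integer $K\ge2$, let $t_\alpha=n_\alpha=K^{2\alpha}$. Let $p_\alpha^+$ and $p_\alpha^-$ be the exponential laws with means $1/t_\alpha$ and $\theta/t_\alpha$. Writing $R_\lambda=R_{\lambda,0}$, we have $\hat d_\beta=R_{t_\beta}-R_{t_\beta/\theta}$, and (7) gives

$$\|\hat d_\beta R_\lambda\|\le4\lambda/t_\beta,\qquad\|\hat d_\beta(1-R_\lambda)\|\le4t_\beta/(\theta\lambda).$$

Take the filters $\hat f_\alpha=R_{Kt_\alpha}-R_{t_\alpha/K}$. Use the first bound for cutoffs $\lambda<t_\beta$ and the second for $\lambda>t_\beta$. Summing two geometric series bounds the left-hand side of (6) by $C/(\theta K)$. Fix $K$, depending only on $T$, so that this is at most $\delta(\gamma)$.

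Let $b'=\lceil2N\log_2K\rceil+A$. By Lemma 4(ii), choose $T$ outer laws on $[A]^N$ and $A$ laws on $[A']^{b'}$. Turn the latter into inner laws on $\{\pm1\}^b$, with $b=A'b'$, by writing each letter as $A'$ signs with a single $+1$. The hypotheses of Proposition 2 hold.

Put $B=Nb'$, and let $\bar P^s$ be the image of $\tilde P^s$ under $\Phi_B$. These laws have pairwise invisible differences and use at most $e^{C_Tk}$ classes.

**Different secrets give almost disjoint vectors.** For a pattern $\tau$, let $v^\tau_{\alpha ir}=\mathbb 1\{\tau_{\alpha ir}=+1\}/(t_\alpha B)$, with a zero appended for the last class. This is a probability vector that gives mass $1/N$ to each type. Let $\mathcal F_s=\{\ell v^\tau:\tau\in\mathcal T^s\}$, and write $\wedge$ for the coordinatewise minimum.

For different secrets, the outer words agree on at most a fraction $\rho$ of the types. In each cell of any other type, the inner words agree in at most a fraction $\rho$ of the letters. Thus

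$$\|f\wedge f'\|_1\le2\rho\ell=\zeta\qquad(f\in\mathcal F_s,\ f'\in\mathcal F_{s'},\ s\ne s').\tag{8}$$

On the simplex define $\operatorname{exc}_s(w)=\min_{f\in\mathcal F_s}\|(w-f)_+\|_1\in[0,1]$. Given $\tau$, compare $\Phi_B(x)$ with $\ell v^\tau$.

- The coordinates with sign $+1$ contribute expected excess at most $e^{-\ell}$.
- Those with sign $-1$ contribute at most $A'\theta$.
- The last class contributes at most $B^{-1/2}$, because the sum of the coordinates of $x/B$ with sign $+1$ has mean $1$ and variance at most $1/B$.

Including the correction from Proposition 2, we obtain

$$\int\operatorname{exc}_s\,d\bar P^s\le e^{-\ell}+A'\theta+B^{-1/2}+2T2^{-Nb}\le4\zeta.\tag{9}$$

**The classifier.** Draw $\xi$ uniformly from $[T]$ and, given $\xi$, draw $U_1,\dots,U_T$ independently from $\bar P^\xi$. On $T$ disjoint blocks of classes, predict $\mu=(U_1,\dots,U_T)/T$. Draw the label in block $\xi$ according to $U_\xi$.

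Fix a partition $\pi$ into at most $k$ groups. The joint law of $\pi U_1,\dots,\pi U_T$ does not depend on $\xi$. Hence

$$\mathbb E[\pi e_Y\mid\pi U_1,\dots,\pi U_T]=\frac1T\sum_t\pi U_t=\pi\mu,$$

and the classifier is $k$-group calibrated.

**Its distance to calibration.** Let $V$ be calibrated, let $V_t$ be its restriction to block $t$, and put $v_t=\|V_t\|_1$. Since $\xi$ is the block containing $Y$, we have $\mathbb P[\xi=s\mid V]=v_s$. Define

$$o_{st}=\min\Big\{\frac1T,\ \max_{f\in\mathcal F_s}\|(f/T)\wedge V_t\|_1\Big\}.$$

Then $\|(U_t/T)\wedge V_t\|_1\le o_{\xi t}+\operatorname{exc}_\xi(U_t)/T$. As $1-\mathrm{TV}(\mu,V)=\|\mu\wedge V\|_1$, it follows from (9) that

$$1-\mathbb E\,\mathrm{TV}(\mu,V)\le\mathbb E\sum_sv_s\sum_to_{st}+4\zeta.\tag{10}$$

Nonnegative numbers satisfy $\sum_s(a_s\wedge v)\le v+\sum_{s<s'}(a_s\wedge a_{s'})$. Applying this in each coordinate and using (8) gives $\sum_so_{st}\le v_t+T^{-2}$.

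Call a block $t$ heavy if $v_t>T^{-1/2}$. There are fewer than $\sqrt T$ heavy blocks, of total mass $z$, say. For every $s$ we therefore have $\sum_to_{st}\le T^{-1/2}+(1-z)+T^{-1}$. So the heavy $s$ contribute at most $z(1-z)+2T^{-1/2}$ to the double sum in (10). The other $s$ contribute at most $T^{-1/2}\sum_{s,t}o_{st}\le2T^{-1/2}$. Since $z(1-z)\le1/4$, the right-hand side of (10) is at most $1/4+8T^{-1/2}$. $\square$

### A.6 Necessity of exponential accuracy

*Proof of Proposition 1.* Let $n=m-3k-1$. For large $m$, the greedy selection in Lemma 4 gives $J\ge2^{n/2}$ disjoint pairs of points in $\{0,1\}^n$, all at mutual distances above $n/10$. Map them to the simplex by $\Phi_n$. Independently for each pair, assign a uniformly chosen member to the sign $+$ and the other to $-$. Let $P^\pm$ be uniform on the two resulting sets. Then $\mathcal W(P^+,P^-)\ge1/10$.

A partition $\pi$ into at most $k$ groups takes at most $(n+1)^k$ values on these points. The masses that $\pi(P^+-P^-)$ gives to those values are centred, and their variances add up to at most $2/J$. By the Cauchy–Schwarz inequality,

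$$\mathbb E\|\pi(P^+-P^-)\|\le\sqrt{2(n+1)^k/J}.$$

Reassigning one pair changes the norm by at most $4/J$. By McDiarmid's inequality, the norm exceeds its mean by $J^{-1/4}$ with probability at most $e^{-\sqrt J/8}$. There are at most $k^{n+1}$ partitions, and $(n+1)^k=e^{o(m)}$. So for some assignment all these norms are at most $e^{-cm}$. Lemma 2 gives the required classifier. $\square$
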